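\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\hth}{\widehat{\Theta}_n}
\newcommand{\tth}{\widetilde{\Theta}_n}
\newcommand{\ts}{\Theta^\ast}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diss}{diss}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{A\hspace{-3pt}}
\newtheorem{defn}{Definition}

\title{Spherical Designs and Exact Convergence Rates\\ for the Centroids of Power $k$-Means}
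\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For bounded data with identifiable centroids, power $k$-means and $k$-harmonic means are known to be strongly consistent, with excess risk $O_P(n^{-1/2})$. We ask how far this guarantee can be upgraded to a rate for the centroids. Already for $k$-harmonic means and the uniform distribution on the unit sphere of $\R^4$, which satisfy all the standard assumptions, the centroids converge at the rate $n^{-\gamma_k}$ with $\gamma_k\asymp k^{-1/3}$. More generally, for the power $s=1-p/2$ in any dimension $p\ge3$, we construct distributions with any prescribed optimal centroids and determine the rate exactly. If an optimal centroid is repeated $m$ times, its copies have expected error of order $n^{-1/(2t+2)}$, where $t\asymp m^{1/(p-1)}$ is the largest strength of a nonzero $m$-point design for harmonic polynomials. The excess risk is nevertheless of order $1/n$. No estimator does better in the local minimax sense. We also obtain matching local and global minimax bounds in the presence of arbitrary outliers. In examples, the exponent is computed from regular polytopes and the $E_8$ root system.
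\end{abstract}

\section{Introduction}

Center-based clustering summarizes observations $X_1,\dots,X_n\in\R^p$ by $k$ centroids $\Theta=(\theta_1,\dots,\theta_k)$. In $k$-means, each observation pays its squared distance to the nearest centroid. Power $k$-means \citep{xu} uses instead the smoother loss
\begin{equation}\label{loss}
f_\Theta(x)=\Big(\frac1k\sum_{j=1}^k\|x-\theta_j\|^{2s}\Big)^{1/s},\qquad s<0,
\end{equation}
which is set to zero when $x$ is a centroid. Up to a constant factor, the case $s=-1$ is $k$-harmonic means \citep{zhang}, and \eqref{loss} is the fuzzy $c$-means loss with fuzzifier $1-1/s$ after the memberships are optimized.

\citet{paul} analyze these methods within a general framework for robust clustering. Their Theorem 3.3 states that, for bounded i.i.d.\ data with identifiable optimal centroids, the empirical centroids converge almost surely and the excess risk is $O_P(n^{-1/2})$. They call the second property $\sqrt n$-consistency, and they prove related guarantees for Median-of-Means (MoM) estimators under contamination. The exponent in their risk bounds depends on neither $k$ nor $s$. No rate is given for the centroids, which are the output that a user inspects. One might hope for such a rate, with an exponent that is again free of $k$, at least when the distribution is smooth.

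We show that no such exponent exists, and that the uniform distribution on a sphere is a counterexample. When $s=1-p/2$, the average in \eqref{loss} is the Newtonian potential of $k$ equal point masses. The loss depends on the centroids only through this potential. If the masses form a spherical $t$-design of radius $h$, their potential at unit distance differs from that of a single mass by $O(h^{t+1})$. Sampling noise of size $n^{-1/2}$ can therefore spread them to radius $n^{-1/(2t+2)}$. We prove that the empirical minimizer does spread in this way, that designs for harmonic polynomials determine the exact exponent, and that no other estimator avoids the loss of accuracy.

The rest of the paper proceeds as follows. Section \ref{setup} gives the construction. Section \ref{theory} establishes identifiability, the exact rate of the empirical minimizer, and minimax rates with outliers. Section \ref{examples} evaluates the exponent in examples and compares it with other values of $s$. Complete proofs are in the Appendix.

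\subsection{Related analyses of clustering and mixtures}

Most quantitative results on clustering concern the risk. See \citet{bll} and \citet{cao} for $k$-means, \citet{kkz} for its MoM version, and \citet{vellal} for Bregman power $k$-means. For the centroids, \citet{pollard} proved a central limit theorem for $k$-means under a nonsingular Hessian, and \citet{yang} studied asymptotic normality for fuzzy $c$-means. With a singular Hessian, $k$-means can have the rate $n^{-1/4}$ \citep{serinko,radchenko}. With heavy tails it can be inconsistent \citep{bjz}. For fuzzy $c$-means, \citet{yu} characterized local stability of the solution that puts every centroid at the mean. On rotation-invariant data their threshold is $s=1-p/2$. A second-order test is inconclusive at this threshold, and we know of no earlier description of the global minimizer or the estimation rate there.

The closest phenomena occur in overfitted mixtures \citep{chen,hk}. \citet{ho} showed that, for Gaussian location-scale mixtures, the heat equation ties the rate to the solvability of a polynomial system. \citet{manole} obtained separate rates for separate groups of atoms. Our analysis follows this line of thought, with the Laplace equation in place of the heat equation and a clustering loss in place of a likelihood. Here the order of growth of the resulting exponent can be found in every dimension, using the work of \citet{dgs} and \citet{brv}. The link between designs and fields of equal charges appears in \citet{km}. For the global minimax bound we borrow two devices: complex moments with Newton's identities, which \citet{hund} use to obtain the exponent $1/(2k)$ in equal-weight deconvolution, and reduction to one-dimensional projections \citep{doss}.

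\section{Problem Setting and Proposed Construction}\label{setup}

Write $Pf=\int f\,dP$, let $P_n$ be the empirical measure, and let $\hth$ be any measurable global minimizer of $P_nf_\Theta$ over $\R^{k\times p}$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm. Let $\diss(\Theta,\Theta')$ be the minimum of $\|\Theta-\Theta'\|$ over relabelings of the centroids. The identifiability assumption of \citet{paul} reads
\begin{equation}\label{ident}
\inf\{Pf_\Theta-Pf_{\ts}:\ \diss(\Theta,\ts)>\eta\}>0\quad\text{for every }\eta>0.
\end{equation}

Except in Propositions \ref{other} and \ref{loj}, we work at the following power.
\begin{ass}\label{a1}
The dimension satisfies $p\ge3$, and $s=1-p/2$.
\end{ass}
\noindent For $p\ge4$ this lies in the range $s\le-1$ considered by \citet{paul}. Under A\ref{a1},
\[
f_\Theta=U_\Theta^{-\alpha},\qquad U_\Theta(x)=\frac1k\sum_{j=1}^k\|x-\theta_j\|^{2-p},\qquad \alpha=\frac2{p-2}.
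\]
Fix $M\ge1$ and a rotation-invariant probability measure $\nu$ on the shell $\Omega=\{x:1\le\|x\|\le M\}$. For centroids in the open unit ball, define the probability measure
\begin{equation}\label{family}
P_\Theta(dx)=Z_\Theta^{-1}\,U_\Theta(x)^{1+\alpha}\,\nu(dx),
\end{equation}
where $Z_\Theta$ is the normalizing constant. Its density with respect to $\nu$ is analytic and bounded away from zero and infinity.

\paragraph{Examples:} If all centroids are zero, then $P_\Theta=\nu$. This includes the uniform distribution $\sigma$ on the unit sphere and the uniform distribution on a solid shell. If $\nu=\sigma$ and all centroids equal $c$, the density is proportional to $\|x-c\|^{-p}$. This is the Poisson kernel distribution used to model a cluster of directional data \citep{golzy}. Well-separated centroids close to the sphere produce several sharp clusters. Repeating a centroid then corresponds to fitting more centroids than there are clusters.

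\paragraph{Designs} A finite subset of the unit sphere is a \emph{spherical $t$-design} if every polynomial of degree at most $t$ has the same average over the subset as under $\sigma$. Centroids need not lie on a common sphere, so we use a weaker notion.

\begin{defn}
A configuration $A=(a_1,\dots,a_m)\in\R^{m\times p}$ is a harmonic $t$-design if $\sum_jQ(a_j)=0$ for every homogeneous harmonic polynomial $Q$ of degree $1,\dots,t$. The condition is empty for $t=0$. Let $r_p(m)$ be the least $r\ge1$ such that the only $m$-point harmonic $r$-design is $A=0$.
\end{defn}

Every spherical design is a harmonic design of the same strength. Harmonic designs are preserved by dilation and by appending zeros. In particular, $r_p(m)$ is nondecreasing in $m$.

\section{Theoretical Analysis}\label{theory}

We begin with uncontaminated data.
\begin{ass}\label{a2}
$X_1,\dots,X_n$ are i.i.d.\ from $P=P_{\ts}$, where every centroid of $\ts$ lies in the open unit ball.
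\end{ass}
Abbreviate $U_\ast=U_{\ts}$ and $f_\ast=f_{\ts}$, and let $\|\cdot\|_\infty$ be the supremum norm on $\Omega$. Unless stated otherwise, positive constants $c,C$ and those implicit in $\asymp$ may depend on $p,k,M,\nu$ and $\ts$. They never depend on $n$.

\subsection{Identifiability of $\ts$}

Newton's shell theorem and the convexity of $u\mapsto u^{-\alpha}$ show that the parameter in \eqref{family} is the global solution of the clustering problem.

\begin{lem}\label{lemid}
Under A\ref{a1}--A\ref{a2}, condition \eqref{ident} holds. For $n>k$, all centroids of $\hth$ have norm at most $M$ almost surely. For every $\eta>0$ there are $c_\eta,C_\eta>0$ such that $\sP(\diss(\hth,\ts)>\eta)\le C_\eta e^{-c_\eta n}$.
\end{lem}

Thus, for $p\ge4$, every distribution in \eqref{family} meets all the hypotheses of Theorem 3.3 of \citet{paul}.

\subsection{Design Bounds and a Quadratic Expansion via Harmonic Moments}

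\citet{dgs} proved that a spherical $t$-design in $\R^p$ has at least $D_p(t)$ points, where
\[
D_p(2q)=\binom{p-1+q}{p-1}+\binom{p-2+q}{p-1},\qquad D_p(2q+1)=2\binom{p-1+q}{p-1}.
\]
A design attaining this bound is called \emph{tight}. \citet{brv} proved that spherical $t$-designs in $\R^p$ exist with every number of points at least $C_pt^{p-1}$. The next lemma shows that allowing different radii does not weaken the lower bound.

\begin{lem}\label{lemdes}
For $t\ge1$, a nonzero harmonic $t$-design has at least $D_p(t)$ points. If equality holds, it is a dilate of a tight spherical $t$-design. Consequently $r_p(1)=1$, and $r_p(m)\asymp m^{1/(p-1)}$ with constants depending only on $p$.
\end{lem}

Let $Y_\ell:\R^p\to\R^{d_\ell}$ list a basis of the homogeneous harmonic polynomials of degree $\ell$ that is orthonormal in $L^2(\sigma)$. The \emph{harmonic moments} of a configuration are $H_\ell(A)=\sum_jY_\ell(a_j)$.

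Suppose $\ts$ has distinct centroids $c_1,\dots,c_G$ with multiplicities $m_1,\dots,m_G$, and put
\[
r_g=r_p(m_g),\qquad r(\ts)=\max_g r_g.
\]
Given $\Theta$, label it so that $\|\Theta-\ts\|=\diss(\Theta,\ts)$. Let $V_g\in\R^{m_g\times p}$ collect the displacements $\theta_j-c_g$ of the centroids matched to $c_g$, and define
\[
\mu(\Theta)=\big(H_\ell(V_g):\ 1\le g\le G,\ 1\le\ell\le r_g\big).
\]
In these finitely many coordinates, the objective is close to a nondegenerate quadratic.

\begin{lem}\label{lemquad}
Assume A\ref{a1}--A\ref{a2}. There are $h_0>0$, a positive definite matrix $S$, and random $S_n,\xi_n,W_n$ not depending on $\Theta$, such that the following hold whenever $h=\diss(\Theta,\ts)\le h_0$. With $\mu=\mu(\Theta)$,
\begin{gather}
\|V_g\|^{r_g}\le C\|\mu\|,\qquad \|U_\Theta-U_\ast\|_\infty\asymp\|\mu\|,\qquad P(f_\Theta-f_\ast)\asymp\|\mu\|^2,\label{equiv}\\
\Big|P_n(f_\Theta-f_\ast)-\mu^\top S_n\mu+\frac2{\sqrt n}\ip{\mu}{\xi_n}\Big|\le Ch\|\mu\|\Big(\|\mu\|+\frac{W_n}{\sqrt n}\Big).\label{quad}
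\end{gather}
Here $S_n$ is an average of bounded i.i.d.\ matrices with mean $S$, the vector $\xi_n$ converges in law to a nondegenerate Gaussian, $\|\xi_n\|\le CW_n$, and $\E W_n^2\le C$.
\end{lem}

\subsection{Exact Rates for Fixed $k$ and $p$}

We can now state the main result. Write $\widehat V_g$ for the displacements associated with $\hth$.

\begin{thm}\label{main}
Under A\ref{a1}--A\ref{a2}, as $n\to\infty$,
\[
\E\diss(\hth,\ts)\asymp n^{-1/(2r(\ts))},\qquad \E\big[Pf_{\hth}-Pf_{\ts}\big]\asymp n^{-1}.
\]
More precisely, for each $g$ the rescaled configuration $A_{n,g}=n^{1/(2r_g)}\widehat V_g$ has these properties.
\begin{enumerate}
\item[(a)] $\E\|A_{n,g}\|\le C$ for $n>k$.
\item[(b)] $\liminf_n\sP(\|A_{n,g}\|\ge K)>0$ for every $K>0$.
\item[(c)] The distance from $A_{n,g}$ to the set of harmonic $(r_g-1)$-designs tends to zero in probability.
\end{enumerate}
\end{thm}

\paragraph{Proof Sketch} By \eqref{quad}, the vector $\sqrt n\,\mu(\hth)$ is an approximate projection of an asymptotically Gaussian vector onto the set of attainable moments, as in the argument of \citet{chernoff}. It is therefore bounded in probability, which leads to (a) and (c). A design of maximal strength attains a moment vector supported in degree $r_g$. With probability bounded away from zero, the Gaussian vector falls near this point. The projection then has a substantial component in degree $r_g$, which requires displacements of order $n^{-1/(2r_g)}$.

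\medskip
Part (b) fixes the exact exponent, but it does not say that slow convergence is typical. The next result does, at the cost of a constant factor in the exponent.

\begin{thm}\label{typical}
Assume A\ref{a1}--A\ref{a2} with $G=1$. Suppose $t\ge1$ and that some spherical $2t$-design in $\R^p$ has at most $k$ points. Then, for every sequence $\delta_n\to0$,
\[
\sP\big(\diss(\hth,\ts)\le\delta_n n^{-1/(2t)}\big)\to0.
\]
\end{thm}

\begin{cor}\label{corsphere}
Assume A\ref{a1}, let $k\ge p+1$, and let the data be i.i.d.\ from a rotation-invariant distribution on $\Omega$. Then $\ts=0$, and there are $c_p,C_p>0$ depending only on $p$ such that, with probability tending to one,
\[
n^{-C_pk^{-1/(p-1)}}\le\diss(\hth,\ts)\le n^{-c_pk^{-1/(p-1)}}.
\]
\end{cor}
\begin{proof}
The upper bound follows from Theorem \ref{main}, Lemma \ref{lemdes} and Markov's inequality. For the lower bound, apply Theorem \ref{typical} with $t\asymp k^{1/(p-1)}$. The required design is supplied by \citet{brv} for large $k$, and by the regular simplex otherwise.
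\end{proof}

\subsection{Minimax Rates in the Presence of Outliers}\label{robust}

We next show that the slow rate belongs to the estimation problem, so it cannot be removed by changing the estimator. We use the inlier and outlier model of \citet{paul}.

\begin{ass}\label{a3}
The indices split into unknown nonrandom sets $\I$ and $\cO$ with $|\cO|\le N\le n/2$. The inliers $(X_i)_{i\in\I}$ are i.i.d.\ from $P_{\ts}$. The outliers are arbitrary and may depend on the inliers.
\end{ass}

Put $\varepsilon_n=n^{-1/2}+N/n$. Fix $\rho\in(0,1)$ and a configuration $\Theta^\circ$ whose centroids have norm less than $\rho$. Consider the global and local parameter sets
\[
\T=\{\Theta:\max_j\|\theta_j\|\le\rho\},\qquad \T_n^\circ=\{\Theta\in\T:\|U_\Theta-U_{\Theta^\circ}\|_\infty\le\varepsilon_n\}.
\]
For a parameter set $\mathcal A$, let $\mathfrak R_n(\mathcal A)=\inf_{\overline\Theta}\sup\E\diss(\overline\Theta,\ts)$. The infimum is over all estimators, and the supremum is over $\ts\in\mathcal A$ and all data satisfying A\ref{a3}. In this subsection, constants depend only on $p,k,M,\nu,\rho$, and also on $\Theta^\circ$ in local statements.

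\begin{lem}\label{leminv}
Assume A\ref{a1} and put $\rho_1=(1+\rho)/2$. For $\Theta,\Theta'\in\T$ and $\Delta=\|U_\Theta-U_{\Theta'}\|_{L^2(\nu)}$,
\[
\|H_\ell(\Theta)-H_\ell(\Theta')\|\le C\rho_1^\ell\Delta\ \ (\ell\ge1),\qquad \|U_\Theta-U_{\Theta'}\|_\infty\le C\Delta,\qquad \diss(\Theta,\Theta')^k\le C\Delta.
\]
\end{lem}

\begin{thm}\label{minimax}
Under A\ref{a1} and A\ref{a3},
\[
\mathfrak R_n(\T_n^\circ)\asymp\Big(\frac1{\sqrt n}+\frac Nn\Big)^{1/r(\Theta^\circ)},\qquad \mathfrak R_n(\T)\asymp\Big(\frac1{\sqrt n}+\frac Nn\Big)^{1/k}.
\]
Both rates are attained by any measurable minimizer $\tth$ of $\sum_{i:X_i\in\Omega}f_\Theta(X_i)$ over $\T$. Its expected excess risk is at most $C\varepsilon_n^2$, uniformly over $\T$.
\end{thm}

\paragraph{Remark} The lower bounds cover the MoM estimator for every choice of the number of blocks. For example, consider $k$-harmonic means in $\R^4$, a fraction $\varepsilon\ge n^{-1/2}$ of outliers, and inlier densities within $O(\varepsilon)$ of uniform on the sphere. Every method has worst-case centroid error at least of order $\varepsilon^{1/r_4(k)}$, where $r_4(k)\asymp k^{1/3}$. The upper bounds use knowledge of $\Omega$ and $\rho$, but not of $N$ or $\Theta^\circ$.

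\section{Explicit Exponents and Comparisons}\label{examples}

Suppose a spherical $t$-design has at most $k$ points and $k<D_p(t+1)$. Lemma \ref{lemdes} then gives $r_p(k)=t+1$. Table \ref{tab} applies this to classical designs, whose strengths can be found in \citet{dgs} and \citet{bb}.

\begin{table}[ht]
\centering
\caption{Exact order of $\E\diss(\hth,\ts)$ for the uniform distribution on the unit sphere.}\label{tab}
\begin{tabular}{ccclccc}
\toprule
$p$&$s$&$k$&Design&$t$&$D_p(t+1)$&Rate\\
\midrule
4&$-1$&2--4&antipodal pair&1&5&$n^{-1/4}$\\
4&$-1$&5--7&simplex&2&8&$n^{-1/6}$\\
4&$-1$&8--13&cross-polytope&3&14&$n^{-1/8}$\\
4&$-1$&24--29&24-cell&5&30&$n^{-1/12}$\\
4&$-1$&120--139&600-cell&11&140&$n^{-1/24}$\\
8&$-3$&240--449&$E_8$ roots&7&450&$n^{-1/16}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{The shape of the fitted centroids} Take $p=8$, $s=-3$ and $k=240=D_8(7)$, with uniform data on the sphere. The only tight spherical $7$-design in $\R^8$, up to an orthogonal map, is the normalized $E_8$ root system \citep{bs}. By Theorem \ref{main}(b), the event $\|\hth\|\ge n^{-1/16}$ has probability bounded away from zero for large $n$. Conditionally on this event, Theorem \ref{main}(c) and Lemma \ref{lemdes} show that the distance from $\hth/\|\hth\|$ to the set of scaled orthogonal copies of the $E_8$ roots tends to zero in probability.

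\paragraph{Other powers} For rotation-invariant data, the power in A\ref{a1} is the smallest one at which the centroids are identifiable. The rate changes discontinuously there.

\begin{prop}\label{other}
Let $p\ge3$ and $k\ge2$, and let the data be i.i.d.\ from a rotation-invariant distribution on $\Omega$. If $1-p/2<s<0$, then \eqref{ident} holds with $\ts=0$, and with probability tending to one every centroid of $\hth$ equals the sample mean. If $s<1-p/2$, then \eqref{ident} fails for every $\ts$.
\end{prop}

\paragraph{Other distributions} In a broad class, some polynomial rate does hold. Corollary \ref{corsphere} shows that its exponent cannot be chosen independently of $k$, even for a single distribution in this class.

\begin{prop}\label{loj}
Let $s$ be a negative integer, and let the data be i.i.d.\ from a compactly supported $P$ satisfying \eqref{ident}. If no repeated centroid of $\ts$ lies in the support of $P$, then $\diss(\hth,\ts)=O_P(n^{-\gamma})$ for some $\gamma>0$.
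\end{prop}

\section{Discussion}

The two parts of the consistency theorem of \citet{paul} behave very differently on the family \eqref{family}. The risk bound improves from $n^{-1/2}$ to $n^{-1}$. The centroid exponent is $1/(2r_p(m))$ at a centroid of multiplicity $m$, and it tends to zero as $m$ grows. Boundedness, smoothness and identifiability together therefore give no polynomial centroid rate that is free of $k$, with or without robustification.

The results have several limits. They concern global minimizers at fixed $k$, and we have not tracked the dependence of the multiplicative constants on $k$. The exact exponents require $s=1-p/2$ and a support that avoids the optimal centroids, so they do not cover Gaussian data. We determine $r_p(m)$ up to a constant factor for all $m$, but evaluate it exactly only for special $m$. It remains open whether a nonzero harmonic design can be stronger than every spherical design with at most as many points.

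\begin{thebibliography}{99}\small
\bibitem[Bannai and Bannai(2009)]{bb} Bannai, E. and Bannai, E. (2009). A survey on spherical designs and algebraic combinatorics on spheres. \emph{European J. Combin.}, 30.
\bibitem[Bannai and Sloane(1981)]{bs} Bannai, E. and Sloane, N. J. A. (1981). Uniqueness of certain spherical codes. \emph{Canad. J. Math.}, 33.
\bibitem[Bartlett et al.(1998)]{bll} Bartlett, P., Linder, T., and Lugosi, G. (1998). The minimax distortion redundancy in empirical quantizer design. \emph{IEEE Trans. Inform. Theory}, 44.
\bibitem[Blanchard et al.(2025)]{bjz} Blanchard, M., Jaffe, A. Q., and Zhivotovskiy, N. (2025). Consistency and inconsistency in $k$-means clustering. arXiv:2507.06226.
\bibitem[Bondarenko et al.(2013)]{brv} Bondarenko, A., Radchenko, D., and Viazovska, M. (2013). Optimal asymptotic bounds for spherical designs. \emph{Ann. of Math.}, 178.
\bibitem[Cao et al.(2026)]{cao} Cao, Y., Qi, H., and Wang, H. (2026). Optimal rates for learning $k$-means. arXiv:2612.45100.
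\bibitem[Chen(1995)]{chen} Chen, J. (1995). Optimal rate of convergence for finite mixture models. \emph{Ann. Statist.}, 23.
\bibitem[Chen et al.(2018)]{cgr} Chen, M., Gao, C., and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.}, 46.
\bibitem[Chernoff(1954)]{chernoff} Chernoff, H. (1954). On the distribution of the likelihood ratio. \emph{Ann. Math. Statist.}, 25.
\bibitem[Delsarte et al.(1977)]{dgs} Delsarte, P., Goethals, J.-M., and Seidel, J. J. (1977). Spherical codes and designs. \emph{Geom. Dedicata}, 6.
\bibitem[Doss et al.(2023)]{doss} Doss, N., Wu, Y., Yang, P., and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Ann. Statist.}, 51.
\bibitem[Golzy and Markatou(2020)]{golzy} Golzy, M. and Markatou, M. (2020). Poisson kernel-based clustering on the sphere. \emph{J. Comput. Graph. Statist.}, 29.
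\bibitem[Heinrich and Kahn(2018)]{hk} Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.}, 46.
\bibitem[Ho and Nguyen(2016)]{ho} Ho, N. and Nguyen, X. (2016). Convergence rates of parameter estimation for some weakly identifiable finite mixtures. \emph{Ann. Statist.}, 44.
\bibitem[Hundrieser et al.(2025)]{hund} Hundrieser, S., Manole, T., Litskevich, D., and Munk, A. (2025). Local Poisson deconvolution for discrete signals. Preprint.
\bibitem[Klochkov et al.(2021)]{kkz} Klochkov, Y., Kroshnin, A., and Zhivotovskiy, N. (2021). Robust $k$-means clustering for distributions with two moments. \emph{Ann. Statist.}, 49.
\bibitem[Korevaar and Meyers(1993)]{km} Korevaar, J. and Meyers, J. L. H. (1993). Spherical Faraday cage for the case of equal point charges and Chebyshev-type quadrature on the sphere. \emph{Integral Transforms Spec. Funct.}, 1.
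\bibitem[{\L}ojasiewicz(1959)]{loja} {\L}ojasiewicz, S. (1959). Sur le probl\`eme de la division. \emph{Studia Math.}, 18.
\bibitem[Manole and Ho(2022)]{manole} Manole, T. and Ho, N. (2022). Refined convergence rates for maximum likelihood estimation under finite mixture models. \emph{ICML}.
\bibitem[Ostrowski(1966)]{ost} Ostrowski, A. M. (1966). \emph{Solution of Equations and Systems of Equations}, 2nd ed. Academic Press.
\bibitem[Paul et al.(2021)]{paul} Paul, D., Chakraborty, S., Das, S., and Xu, J. (2021). Uniform concentration bounds toward a unified framework for robust clustering. \emph{NeurIPS}. arXiv:2110.14148.
\bibitem[Pollard(1982)]{pollard} Pollard, D. (1982). A central limit theorem for $k$-means clustering. \emph{Ann. Probab.}, 10.
\bibitem[Radchenko(2008)]{radchenko} Radchenko, P. (2008). Mixed-rates asymptotics. \emph{Ann. Statist.}, 36.
\bibitem[Serinko and Babu(1992)]{serinko} Serinko, R. J. and Babu, G. J. (1992). Weak limit theorems for univariate $k$-mean clustering under a nonregular condition. \emph{J. Multivariate Anal.}, 41.
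\bibitem[Stein and Weiss(1971)]{sw} Stein, E. M. and Weiss, G. (1971). \emph{Introduction to Fourier Analysis on Euclidean Spaces}. Princeton University Press.
\bibitem[Vellal et al.(2022)]{vellal} Vellal, A., Chakraborty, S., and Xu, J. (2022). Bregman power $k$-means for clustering exponential family data. \emph{ICML}.
\bibitem[Xu and Lange(2019)]{xu} Xu, J. and Lange, K. (2019). Power $k$-means clustering. \emph{ICML}.
\bibitem[Yang(1994)]{yang} Yang, M.-S. (1994). On asymptotic normality of a class of fuzzy $c$-means clustering procedures. \emph{Int. J. General Systems}, 22.
\bibitem[Yu et al.(2004)]{yu} Yu, J., Cheng, Q., and Huang, H. (2004). Analysis of the weighting exponent in the FCM. \emph{IEEE Trans. Systems Man Cybernet. B}, 34.
\bibitem[Zhang et al.(1999)]{zhang} Zhang, B., Hsu, M., and Dayal, U. (1999). $K$-harmonic means: a data clustering algorithm. Hewlett-Packard technical report.
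\end{thebibliography}

\appendix

\section{Proofs of Lemmas}

We use three classical facts. The first is Newton's shell theorem: for $R>0$,
\begin{equation}\label{newton}
\int\|Rx-\theta\|^{2-p}\,\sigma(dx)=\max(R,\|\theta\|)^{2-p}.
\end{equation}
The second is the multipole expansion, which follows from the Gegenbauer generating function and the addition formula \citep[Chapter IV]{sw}. For $\|v\|<\|y\|$,
\begin{equation}\label{multi}
\frac1k\|y-v\|^{2-p}=\sum_{\ell\ge0}\ip{Y_\ell(v)}{T_\ell(y)},\qquad T_\ell(y)=\frac{p-2}{k(p-2+2\ell)}\,\frac{Y_\ell(y)}{\|y\|^{p-2+2\ell}}.
\end{equation}
Here $\|Y_\ell(v)\|=\sqrt{d_\ell}\,\|v\|^\ell$, the dimension $d_\ell$ grows polynomially in $\ell$, and $T_\ell$ is harmonic away from zero. The third fact is a uniqueness principle.

\begin{lem}\label{unique}
Let $F$ be harmonic outside a finite subset of $\{\|x\|<R\}$. If $F$ vanishes on $\{\|x\|=R\}$ and tends to zero at infinity, then $F\equiv0$.
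\end{lem}
\begin{proof}
The maximum principle gives $F=0$ on $\{\|x\|\ge R\}$. The function $F$ is real analytic on a connected domain, so it vanishes throughout.
\end{proof}

\subsection{Proof of Lemma \ref{lemid}}
\begin{proof}
Let $u=U_\Theta/U_\ast-1$, which is finite $\nu$-almost everywhere because $\nu$ has no atoms. The function $\chi(u)=(1+u)^{-\alpha}-1+\alpha u$ is nonnegative on $(-1,\infty)$ and vanishes only at zero. We have $f_\Theta=f_\ast(1+u)^{-\alpha}$ and $f_\ast\,dP=Z_{\ts}^{-1}U_\ast\,d\nu$. Hence
\begin{equation}\label{score}
P(f_\Theta-f_\ast)=P[f_\ast\chi(u)]+\frac{\alpha}{Z_{\ts}}\int(U_\ast-U_\Theta)\,d\nu.
\end{equation}
By \eqref{newton}, the last integral is nonnegative. It is zero if all centroids of $\Theta$ lie in the unit ball.

Suppose \eqref{score} is zero. Then $U_\Theta=U_\ast$ almost everywhere on some sphere of radius $R\in[1,M]$. Integrating over that sphere and using \eqref{newton} gives $\|\theta_j\|\le R$ for all $j$. No $\theta_j$ lies on the sphere, since $U_\ast$ is bounded there. Lemma \ref{unique} gives $U_\Theta\equiv U_\ast$. Comparing poles and their coefficients yields $\diss(\Theta,\ts)=0$.

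Projecting the centroids onto the ball of radius $M$ does not increase $f_\Theta$ on $\Omega$. Take $\eta<1-\max_j\|\theta_j^\ast\|$. If $\diss(\Theta,\ts)>\eta$, the same holds after projection, because either nothing moves or some projected centroid has norm $M\ge1$. Continuity and compactness now give \eqref{ident}.

If a centroid is moved by this projection, its distance to every point of $\Omega$ strictly decreases. For $n>k$, the observations are almost surely distinct, so one of them is not a centroid of $\Theta$, and its loss strictly decreases. This proves the norm bound on $\hth$.

Finally, $f_\Theta(x)$ is uniformly continuous on the resulting compact set of pairs $(\Theta,x)$. A finite net and Hoeffding's inequality show that $\sup_\Theta|(P_n-P)f_\Theta|$, taken over this set, exceeds any fixed positive number with exponentially small probability. Together with \eqref{ident}, this proves the last claim.
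\end{proof}

\subsection{Proof of Lemma \ref{lemdes}}
\begin{proof}
Rescale and relabel the design so that $\|a_1\|=1=\max_j\|a_j\|$. Let $\omega_j$ be harmonic measure on the unit sphere seen from $a_j$. It is a point mass if $\|a_j\|=1$, and otherwise it has a strictly positive density, the Poisson kernel.

Every polynomial $F$ of degree at most $t$ agrees on the sphere with a harmonic polynomial $Q$ of degree at most $t$. Therefore
\begin{equation}\label{sweep}
\sum_{j=1}^m\int F\,d\omega_j=\sum_{j=1}^mQ(a_j)=mQ(0)=m\int F\,d\sigma.
\end{equation}
If $F\ge0$ on the sphere, this implies $m\int F\,d\sigma\ge F(a_1)$.

We now use the test polynomials of \citet{dgs}. The reproducing kernel $K$ at $a_1$ of a rotation-invariant $d$-dimensional space of polynomials on the sphere satisfies $K(a_1)=\int K^2d\sigma=d$. For $t=2q$, take the space of polynomials of degree at most $q$, so that $d=D_p(t)$, and set $F=K^2$. For $t=2q+1$, take the homogeneous polynomials of degree $q$, so that $d=D_p(t)/2$, and set $F(x)=(1+\ip{x}{a_1})K(x)^2$. In this case $K^2$ is even, so $\int F\,d\sigma=d$. In both cases $F(a_1)/\int F\,d\sigma=D_p(t)$, which proves the bound.

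If $m=D_p(t)$, then $\int F\,d\omega_j=0$ for $j\ge2$. Thus no $a_j$ lies inside the sphere, and none with $j\ge2$ equals $a_1$. Any point can now play the role of $a_1$, so the points are distinct. By \eqref{sweep} they form a tight spherical design.

Since $D_p(1)=2$ and $D_p(t)\ge c_pt^{p-1}$, we get $r_p(1)=1$ and $r_p(m)\le C_pm^{1/(p-1)}$. The reverse inequality follows from the existence theorem of \citet{brv}.
\end{proof}

\subsection{Proof of Lemma \ref{lemquad}}
\begin{proof}
\emph{Step 1: moments control displacements.} By the definition of $r_g$, the continuous function $\max_{1\le\ell\le r_g}\|H_\ell(A)\|$ has a positive minimum on $\{A\in\R^{m_g\times p}:\|A\|=1\}$. Homogeneity gives $\|V_g\|^{r_g}\le C\|\mu\|$ when $h\le1$. Also $\|\mu\|\le Ch$.

\emph{Step 2: expansion of the potential.} Put $\psi_{g\ell}(x)=T_\ell(x-c_g)/U_\ast(x)$. For small $h$, equation \eqref{multi} gives
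\[
u:=\frac{U_\Theta}{U_\ast}-1=\sum_{g=1}^G\sum_{\ell\ge1}\ip{H_\ell(V_g)}{\psi_{g\ell}}\quad\text{on }\Omega.
\]
Each $c_g$ is at positive distance from $\Omega$. So there is $\Lambda\ge1$ such that, for all $g$ and $\ell\ge1$,
\begin{equation}\label{geom}
\|\psi_{g\ell}\|_\infty\le\Lambda^\ell,\qquad\|H_\ell(V_g)\|\le(\Lambda\|V_g\|)^\ell.
\end{equation}
By \eqref{newton}, the integral $\int\|x-c_g-v\|^{2-p}\nu(dx)$ is constant for $v$ near zero. Comparing homogeneous terms in \eqref{multi} gives $\int T_\ell(x-c_g)\,\nu(dx)=0$ for $\ell\ge1$. Equivalently, $P[f_\ast\psi_{g\ell}]=0$. By Minkowski's inequality,
\[
W_n=\sum_g\sum_{\ell\ge1}(2\Lambda)^{-\ell}\big\|\sqrt n\,P_n[f_\ast\psi_{g\ell}]\big\|
\]
satisfies $\E W_n^2\le C$.

Let $\psi$ stack the $\psi_{g\ell}$ with $1\le\ell\le r_g$, and write $u=\ip\mu\psi+\zeta$. The remainder $\zeta$ contains only terms with $\ell>r_g$. Step 1 gives $\sum_g\|V_g\|^{r_g+1}\le Ch\|\mu\|$. Thus, for small $h\le(4\Lambda^2)^{-1}$, the bounds \eqref{geom} yield
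\begin{equation}\label{rem}
\|\zeta\|_\infty\le Ch\|\mu\|,\qquad |P_n[f_\ast\zeta]|\le Ch\|\mu\|W_n/\sqrt n,\qquad P[f_\ast\zeta]=0.
\end{equation}

\emph{Step 3: nondegeneracy.} The coordinates of $\psi$ are linearly independent in $L^2(P)$. Indeed, suppose a finite sum $\sum_{g,\ell}\ip{\beta_{g\ell}}{T_\ell(x-c_g)}$ vanishes $\nu$-almost everywhere. By continuity it vanishes on a sphere of radius at least one, and by Lemma \ref{unique} it vanishes identically. Fix $g$, and suppose $\ell$ is the largest degree with $\beta_{g\ell}\ne0$. Along a suitable ray to $c_g$, that term has order $\|x-c_g\|^{2-p-\ell}$ and dominates all the others. This is a contradiction.

\emph{Step 4: expansion of the loss.} Define
\[
S_n=\tfrac12\alpha(\alpha+1)P_n[f_\ast\psi\psi^\top],\qquad S=\E S_n,\qquad \xi_n=\tfrac12\alpha\sqrt n\,P_n[f_\ast\psi].
\]
Step 3 shows that $S$ and the covariance of $\xi_n$ are positive definite. The central limit theorem applies to $\xi_n$, and $\|\xi_n\|\le CW_n$. Uniformly on $\Omega$,
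\[
f_\Theta-f_\ast=f_\ast\big(-\alpha u+\tfrac12\alpha(\alpha+1)u^2+O(|u|^3)\big).
\]
Both $u^2-\ip\mu\psi^2$ and $|u|^3$ are $O(h\|\mu\|^2)$. Integrating against $P_n$ and using \eqref{rem} proves \eqref{quad}. Integrating against $P$ gives $P(f_\Theta-f_\ast)=\mu^\top S\mu+O(h\|\mu\|^2)$. Finally, Step 3 and \eqref{rem} give $\|u\|_\infty\asymp\|\mu\|$ for small $h$. This proves \eqref{equiv} for a sufficiently small $h_0$.
\end{proof}

\section{Proofs from Section \ref{theory}}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
\emph{Upper bounds.} Write $\widehat\mu=\mu(\hth)$, and fix a small $h_1\le h_0$. By Lemma \ref{lemid} and Hoeffding's inequality, outside an event of probability $Ce^{-cn}$ we have $\diss(\hth,\ts)\le h_1$ and $S_n\succeq S/2$. Since $P_n(f_{\hth}-f_\ast)\le0$, inequality \eqref{quad} then gives
\[
\tfrac12\widehat\mu^\top S\widehat\mu\le Ch_1\|\widehat\mu\|^2+C\|\widehat\mu\|W_n/\sqrt n.
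\]
For $h_1$ small enough, it follows that
\begin{equation}\label{muhat}
\|\widehat\mu\|\le CW_n/\sqrt n.
\end{equation}
On the exceptional event, the displacements and the excess risk are bounded. Therefore \eqref{equiv} and $\E W_n^2\le C$ prove (a), and they bound the expected excess risk by $C/n$.

\emph{Shape.} By (a), the sequence $A_{n,g}$ is tight. For $1\le\ell<r_g$, inequality \eqref{muhat} gives
\[
H_\ell(A_{n,g})=n^{\ell/(2r_g)}H_\ell(\widehat V_g)=o_P(1).
\]
On a compact set, a sequence along which finitely many continuous functions tend to zero must approach their common zero set. This proves (c).

\emph{Lower bounds.} Put $z_n=S^{-1}\xi_n$ and $\|y\|_S^2=y^\top Sy$. Let $\Theta_n'$ be any possibly random sequence with $\diss(\Theta_n',\ts)=o_P(1)$ and $\sqrt n\,\mu(\Theta_n')=O_P(1)$. By \eqref{quad},
\[
nP_n(f_{\Theta_n'}-f_\ast)=\|\sqrt n\,\mu(\Theta_n')-z_n\|_S^2-\|z_n\|_S^2+o_P(1).
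\]
This also applies to $\hth$. Its optimality gives
\begin{equation}\label{proj}
\|\sqrt n\,\widehat\mu-z_n\|_S^2\le\|\sqrt n\,\mu(\Theta_n')-z_n\|_S^2+o_P(1).
\end{equation}

Fix $g$ and a nonzero $m_g$-point harmonic $(r_g-1)$-design $A$. By the definition of $r_g$, such a design exists and $H_{r_g}(A)\ne0$. Obtain $\Theta_n'$ from $\ts$ by displacing the copies of $c_g$ by $n^{-1/(2r_g)}A$. For large $n$, the vector $\sqrt n\,\mu(\Theta_n')$ is a constant $w$ whose only nonzero block is $H_{r_g}(A)$.

The limit law of $z_n$ has full support. Hence \eqref{proj} implies that, for every $\delta>0$,
\[
\liminf_n\sP\big(\|\sqrt n\,\widehat\mu-w\|_S\le3\delta\big)\ge\liminf_n\sP\big(\|z_n-w\|_S<\delta\big)>0.
\]
For small $\delta$, the event on the left implies $\sqrt n\,\|H_{r_g}(\widehat V_g)\|\ge\|w\|/2$. By \eqref{geom}, it then implies $\|A_{n,g}\|\ge\Lambda^{-1}(\|w\|/2)^{1/r_g}$. Dilating $A$ makes this threshold arbitrarily large, which proves (b). On the same event, apart from an exponentially unlikely subset, \eqref{equiv} bounds the excess risk below by $c/n$. The assertion about $\diss$ follows from (a), (b) and $\diss(\hth,\ts)^2=\sum_g\|\widehat V_g\|^2$.
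\end{proof}

\subsection{Proof of Theorem \ref{typical}}
\begin{proof}
Append zeros to the design to obtain $A\in\R^{k\times p}$. Then $r_p(k)>2t$. Let $E$ be the coordinate subspace of moment vectors supported in degrees at most $t$. Let $E'\subsetneq E$ be the subspace supported in degrees less than $t$.

The map $\Phi=(H_1,\dots,H_t):\R^{k\times p}\to E$ vanishes at $A$. We claim that its derivative there is onto. If $\beta$ is orthogonal to the range, then $Q=\sum_{\ell=1}^t\ip{\beta_\ell}{Y_\ell}$ has zero gradient at every point of the design. The polynomial $\|\nabla Q\|^2$ has degree at most $2t$, so $\int\|\nabla Q\|^2d\sigma=0$. The coordinates of $\nabla Q$ are harmonic and vanish on the sphere, so they vanish identically. Thus $\beta=0$, as claimed. Consequently $\Phi$ has a continuous right inverse $\Gamma$ near zero, with $\Gamma(0)=A$.

Let $y_n$ be the $S$-orthogonal projection of $z_n$ onto $E$, with blocks $y_{n,\ell}$. Put $\lambda_n=n^{-1/(2t+1)}$, and let $\Theta_n'$ have displacements
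\[
\lambda_n\,\Gamma\Big(\big(n^{-1/2}\lambda_n^{-\ell}y_{n,\ell}\big)_{\ell=1}^t\Big).
\]
The argument of $\Gamma$ is $o_P(1)$, so this is defined with probability tending to one. Otherwise set $\Theta_n'=\ts$. The moments of degree $\ell\le t$ equal $n^{-1/2}y_{n,\ell}$, and the higher ones are $O_P(\lambda_n^{t+1})=o_P(n^{-1/2})$. Thus \eqref{proj} gives
\[
\|\sqrt n\,\widehat\mu-z_n\|_S^2\le\|y_n-z_n\|_S^2+o_P(1).
\]

On the event $\diss(\hth,\ts)\le\delta_nn^{-1/(2t)}$, the bound \eqref{geom} places $\sqrt n\,\widehat\mu$ within $o(1)$ of $E'$. By Pythagoras' theorem, the left side above is then at least
\[
\|y_n-z_n\|_S^2+\operatorname{dist}_S(y_n,E')^2-o_P(1).
\]
So on this event $\operatorname{dist}_S(y_n,E')$ is bounded by an $o_P(1)$ term. But $y_n$ converges in law to a nondegenerate Gaussian on $E$, which almost surely lies outside $E'$. The probability of the event therefore tends to zero.
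\end{proof}

\section{Proofs from Section \ref{robust}}

\subsection{Proof of Lemma \ref{leminv}}
\begin{proof}
Write $b_\ell=H_\ell(\Theta)-H_\ell(\Theta')$. By \eqref{multi},
\begin{equation}\label{origin}
U_\Theta-U_{\Theta'}=\sum_{\ell\ge1}\ip{b_\ell}{T_\ell}
\end{equation}
uniformly on $\Omega$. The coordinates of all the $T_\ell$ are nonzero and mutually orthogonal in $L^2(\nu)$. Hence $\|b_\ell\|\le C\Delta$ for $\ell\le k$.

For orthonormal vectors $e,e'$, put $z(v)=\ip ve+\mathrm i\ip v{e'}$ and
\[
\pi_\ell=\sum_jz(\theta_j)^\ell-\sum_jz(\theta_j')^\ell.
\]
The polynomial $z(v)^\ell$ is homogeneous, harmonic, and bounded by one on the unit sphere. Therefore $|\pi_\ell|\le\|b_\ell\|\le C\Delta$ for $1\le\ell\le k$. By Newton's identities, the coefficients of
\[
F_1(w)=\prod_j(w-z(\theta_j))\quad\text{and}\quad F_2(w)=\prod_j(w-z(\theta_j'))
\]
differ by at most $C\Delta$, uniformly in $e,e'$.

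All roots have modulus at most $\rho$. Fix $\rho_0\in(\rho,\rho_1)$. On the circle $|w|=\rho_0$, both polynomials have modulus at least $(\rho_0-\rho)^k$. It follows that
\[
|\pi_\ell|=\bigg|\frac1{2\pi\mathrm i}\oint_{|w|=\rho_0}w^\ell\Big(\frac{F_1'}{F_1}-\frac{F_2'}{F_2}\Big)(w)\,dw\bigg|\le C\rho_0^\ell\Delta\qquad\text{for all }\ell\ge1.
\]
Let $e'$ be uniform on the unit sphere of $e^\perp$. Laplace's formula states that $\ip{Y_\ell(v)}{Y_\ell(e)}=d_\ell\,\E_{e'}z(v)^\ell$. Indeed, both sides are zonal harmonics of degree $\ell$ with pole $e$, and they agree at $v=e$. Thus $|\ip{b_\ell}{Y_\ell(e)}|\le Cd_\ell\rho_0^\ell\Delta$. Squaring and integrating over $e$ gives $\|b_\ell\|\le Cd_\ell\rho_0^\ell\Delta\le C\rho_1^\ell\Delta$. This is the first claim, and \eqref{origin} gives the second.

For the third, we use the following root perturbation theorem \citep[Appendix A]{ost}. If two monic polynomials of degree $k$ have all roots in the unit disk and coefficients differing by at most $\delta$, their roots can be paired at distances at most $C_k\delta^{1/k}$. Taking real parts, for every unit vector $e$ there is a permutation $\tau$ with
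\[
|\ip e{\theta_j-\theta'_{\tau(j)}}|\le C\Delta^{1/k}\quad\text{for all }j.
\]
A union bound for a uniformly random direction shows that some $e$ satisfies $|\ip e{\theta_i-\theta_j'}|\ge c\|\theta_i-\theta_j'\|$ for all $k^2$ pairs, with $c$ depending only on $k,p$. This choice of $e$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{minimax}}
\begin{proof}
\emph{Upper bounds.} Put $F=U_{\tth}-U_\ast$ and $\Delta=\|F\|_{L^2(\nu)}$. On $\Omega$, all potentials indexed by $\T$ lie between two positive constants. Taylor's theorem and Lemma \ref{leminv} give
\[
f_{\tth}-f_\ast\ge-\alpha U_\ast^{-1-\alpha}F+cF^2,\qquad|f_{\tth}-f_\ast|\le C\Delta\qquad\text{on }\Omega.
\]
Let $P_\I$ be the empirical measure of the inliers. All inliers lie in $\Omega$, and there are at least $n/2$ of them. Optimality of $\tth$ therefore implies
\begin{equation}\label{basic}
cP_\I F^2\le\alpha P_\I[U_\ast^{-1-\alpha}F]+C\Delta N/n.
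\end{equation}
For $\ell\ge1$, we have $P[U_\ast^{-1-\alpha}T_\ell]=Z_{\ts}^{-1}\int T_\ell\,d\nu=0$. Hence
\[
W=\sum_{\ell\ge1}\rho_1^\ell\big\|P_\I[U_\ast^{-1-\alpha}T_\ell]\big\|
\]
satisfies $\E W^2\le C/n$. By \eqref{origin} and Lemma \ref{leminv}, the first term on the right of \eqref{basic} is at most $C\Delta W$.

If $\Delta>0$, then $F/\Delta$ belongs to the fixed class $\{\sum_{\ell\ge1}\ip{\beta_\ell}{T_\ell}:\|\beta_\ell\|\le C\rho_1^\ell\}$, which is totally bounded in $\|\cdot\|_\infty$. Also $P(F/\Delta)^2\ge c$. A finite net and Hoeffding's inequality give $P_\I F^2\ge c\Delta^2/2$ outside an event of probability $Ce^{-cn}$, uniformly in $\ts$. Outside that event, \eqref{basic} yields $\Delta\le C(W+N/n)$. Since $\Delta$ is always bounded,
\[
\E\Delta^2\le C\varepsilon_n^2.
\]
The excess risk bound follows from \eqref{score}, and the global centroid bound follows from Lemma \ref{leminv}.

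For the local bound, write $r=r(\Theta^\circ)$. Every $\Theta\in\T$ satisfies
\[
\diss(\Theta,\Theta^\circ)^r\le C\|U_\Theta-U_{\Theta^\circ}\|_\infty.
\]
This follows from \eqref{equiv} near $\Theta^\circ$, and from Lemma \ref{leminv} elsewhere. Apply it to $\ts\in\T_n^\circ$ and to $\tth$. The triangle inequality gives $\diss(\tth,\ts)\le C(\Delta+\varepsilon_n)^{1/r}$, and we take expectations.

\emph{A two-point reduction.} Suppose $\Theta,\Theta'\in\T$ satisfy $\|U_\Theta-U_{\Theta'}\|_\infty\le c_0\varepsilon_n$, where $c_0\le1$ is a small constant. We claim that every estimator errs by at least $\diss(\Theta,\Theta')/2$ with probability at least $1/4$, for one of these parameters and some data satisfying A\ref{a3}.

The densities of $P_\Theta$ and $P_{\Theta'}$ with respect to $\nu$ are bounded below, and they differ uniformly by at most $Cc_0\varepsilon_n$. If $N/n\le n^{-1/2}$, use no outliers. The Kullback--Leibler divergence between the two sample laws is at most $Cc_0^2$. For small $c_0$, their total variation distance is at most $1/2$, and the claim follows from Le Cam's testing bound.

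If $N/n>n^{-1/2}$, put $\gamma=N/(4n)$. For small $c_0$, the total variation distance between $P_\Theta$ and $P_{\Theta'}$ is at most $\gamma$. The measure $(1-\gamma)\max(P_\Theta,P_{\Theta'})$ then has mass at most one. Completing it to a probability measure gives distributions $Q,Q'$ with
\[
(1-\gamma)P_\Theta+\gamma Q=(1-\gamma)P_{\Theta'}+\gamma Q',
\]
as in \citet{cgr}. Under i.i.d.\ sampling from this common law, an estimator errs by at least $\diss(\Theta,\Theta')/2$ with probability at least $1/2$ for one of the two parameters. In the corresponding mixture representation, the number of contaminated indices exceeds $N$ with probability at most $1/4$, by Markov's inequality. Conditioning on a suitable index set of size at most $N$ proves the claim.

\emph{Choice of the pairs.} For the local bound, take $\Theta=\Theta^\circ$. Obtain $\Theta'$ by displacing a group of largest multiplicity by $\lambda A$, where $A$ is a fixed nonzero harmonic $(r-1)$-design. For small $\lambda$, we have $\Theta'\in\T$ and $\diss(\Theta,\Theta')=\lambda\|A\|$. By \eqref{equiv}, the potentials differ by at most $C\lambda^r$. Take $\lambda=c\varepsilon_n^{1/r}$ with $c$ small. Both parameters then lie in $\T_n^\circ$, and the reduction applies.

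For the global bound, identify a plane through the origin with $\mathbb C$. Take $\theta_j=\lambda e^{2\pi\mathrm ij/k}$ and $\theta_j'=e^{\pi\mathrm i/k}\theta_j$. Every polynomial of degree less than $k$ has the same sum over the two configurations. By \eqref{origin}, their potentials differ by at most $C\lambda^k$, while $\diss(\Theta,\Theta')\ge c\lambda$. Taking $\lambda=c\varepsilon_n^{1/k}$ with $c$ small finishes the proof.
\end{proof}

\section{Proofs from Section \ref{examples}}

\subsection{Proof of Proposition \ref{other}}
\begin{proof}
Consider numbers near a common positive value, with mean $\bar d$ and variance $v$. Their power mean equals $\bar d+(s-1)v/(2\bar d)$ up to third-order terms. Apply this to the numbers $\|x-\theta_j\|^2$, and use $Px=0$ and $P[xx^\top/\|x\|^2]=I/p$. With $\bar\theta=k^{-1}\sum_j\theta_j$, we obtain
\begin{equation}\label{hess}
Pf_\Theta-Pf_0=\|\bar\theta\|^2+\Big(1-\frac{2(1-s)}p\Big)\frac1k\sum_j\|\theta_j-\bar\theta\|^2+O(\|\Theta\|^3).
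\end{equation}
If $s<1-p/2$, then zero is not a minimizer. The rotations of any minimizer give infinitely many distinct minimizers, so \eqref{ident} fails.

Suppose $1-p/2<s<0$. Power means are nondecreasing in $s$, and $f_0(x)=\|x\|^2$ for every $s$. The excess risk is therefore at least its value at $s=1-p/2$. Lemma \ref{lemid} gives \eqref{ident}, and consistency follows as in its proof. By \eqref{hess}, the Hessian at zero is positive definite. The empirical Hessian converges uniformly near zero, so $P_nf_\Theta$ is strictly convex on a fixed ball around zero with probability tending to one. The configuration with every centroid at the sample mean is a stationary point. With probability tending to one, both it and $\hth$ lie inside this ball, so they coincide.
\end{proof}

\subsection{Proof of Proposition \ref{loj}}
\begin{proof}
Put $q=-s$. The loss is jointly real analytic near $(\ts,x)$ when $x$ is not a centroid of $\ts$. When $x$ is a centroid $\theta_j^\ast$ of multiplicity one, analyticity follows from
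\[
f_\Theta(x)=k^{1/q}\|x-\theta_j\|^2\bigg(1+\sum_{i\ne j}\frac{\|x-\theta_j\|^{2q}}{\|x-\theta_i\|^{2q}}\bigg)^{-1/q}.
\]
Since the support is compact, $Pf_\Theta$ is real analytic near $\ts$. By \eqref{ident}, the excess risk has an isolated zero there. The inequality of \citet{loja} bounds the modulus of a real analytic function below, locally, by a constant times a power of the distance to its zero set. Thus $Pf_\Theta-Pf_{\ts}\ge c\diss(\Theta,\ts)^\beta$ near $\ts$ for some $\beta>0$. Theorem 3.3 of \citet{paul} gives consistency and excess risk $O_P(n^{-1/2})$, so the claim holds with $\gamma=1/(2\beta)$.
\end{proof}

\end{document}
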